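# A short proof of the localization theorem in singular learning theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Dury's localization theorem under its original hypotheses. The theorem concerns finitely many $L^2$-analytic losses with a common expected zero, subject to conditions at infinity. If the scaled sampling noise vanishes, and the auxiliary weights grow faster than the logarithm of the main weight but slower than its positive powers, then the scaled main loss is asymptotically Gamma distributed under the Gibbs posterior. We treat the auxiliary losses as a slowly varying amplitude and freeze its small coordinates. Apart from Hironaka's theorem, the argument is elementary.

## 1 Setup and main theorem

### 1.1 Framework

We adopt the assumptions of Dury [1]. The parameter set $W=\overline{W^\circ}$ is a nonempty closed semianalytic subset of a connected open set $\Omega\subseteq\mathbb R^d$. The prior is the restriction to $W$ of $\mathrm d\mu=\varphi_{\rm an}\varphi_{\rm sm}\,\mathrm dw$. Here $\varphi_{\rm an}\ge0$ is analytic and not identically zero on $\Omega$, $\varphi_{\rm sm}>0$ is smooth, and $\mu(W)=1$.

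Given a probability space $(X,\nu)$, let $f_1,\dots,f_\ell:X\times\Omega\to\mathbb R$ be jointly measurable, with each $w\mapsto f_j(\cdot,w)$ real analytic into $L^2(\nu)$. Each expected loss $K_j(w)=\mathbb E_\nu f_j(X,w)$ is then analytic, and is assumed to have minimum $0$ on $W$. Put

$$Z=\{w\in W:K_1(w)=\dots=K_\ell(w)=0\}.$$

The conditions at infinity involve constants $\theta\in[0,1]^\ell$, $C\ge0$, $u\in(0,\infty]^\ell$ and $a>0$. With $S=\sum_j\theta_jK_j$, they are

$$\log\mathbb E_\nu e^{-\sum_js_jf_j(X,w)}\le-\sum_js_j\theta_jK_j(w)+C\|s\|_2^2\qquad(w\in W,\ 0\le s_j\le u_j),\tag{1}$$

$$V=\{w\in W:S(w)\le a\}\quad\text{is compact}.\tag{2}$$

For $z\in Z$, the local real log canonical threshold of $K_1$ is

$$\lambda_z=\sup\Big\{s\ge0:\int_{W\cap U}K_1^{-s}\,\mathrm d\mu<\infty\text{ for some open }U\ni z\Big\}.$$

### 1.2 Localization and the main theorem

Each loss has its own stream $X_{j,1},X_{j,2},\dots$ of independent observations with law $\nu$. Different streams may be dependent. For sample sizes $n_{j,t}\to\infty$ and inverse temperatures $\beta_{j,t}$, indexed by $t\in\mathbb N$, write

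$$B_{j,t}=n_{j,t}\beta_{j,t},\qquad A_t=B_{1,t},\qquad Y_{j,t}(w)=\beta_{j,t}\sum_{i=1}^{n_{j,t}}f_j(X_{j,i},w),\qquad\widehat Q_t=\sum_jY_{j,t}.$$

Thus $Y_{1,t}$ is $A_t$ times the empirical mean of the first loss. The Gibbs posterior $\widehat\Pi_t$ is the probability measure on $W$ proportional to $e^{-\widehat Q_t}\mu$, and $\langle\cdot\rangle_t$ denotes its expectation.

Let $\mathcal H$ consist of the continuous $h:\mathbb R\to\mathbb R$ with $|h(y)|\le C_he^{\eta|y|}$ for some $C_h>0$ and $0<\eta<1$. Let $\gamma_\lambda$ be the law on $(0,\infty)$ with density $y^{\lambda-1}e^{-y}/\Gamma(\lambda)$.

**Theorem 1.1** (Dury [1, Theorem 1.4]). *In this framework, assume (1), (2), $Z\ne\varnothing$, $K_1\not\equiv0$, and*

$$A_t\to\infty,\qquad\sqrt{n_{j,t}}\,\beta_{j,t}\to0\quad(j\ge1),\qquad\frac{B_{j,t}}{\log A_t}\to\infty,\quad\frac{\log B_{j,t}}{\log A_t}\to0\quad(j\ge2).\tag{3}$$

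*The minimum $\lambda_Z=\min_{z\in Z}\lambda_z$ exists and is positive. Let $h\in\mathcal H$. Almost surely, for all large $t$, the posterior exists and $h(Y_{1,t})\in L^1(\widehat\Pi_t)$. Moreover,*

$$\langle h(Y_{1,t})\rangle_t=\int h\,\mathrm d\gamma_{\lambda_Z}+o_{\mathbb P}(1).$$

*In particular, $\langle Y_{1,t}\rangle_t=\lambda_Z+o_{\mathbb P}(1)$.*

Dury applies this with the auxiliary loss $\|w-w_*\|^2$. He deduces that, for realizable models and suitable weights, the localized estimator of Lau, Furman, Wang, Murfet and Wei [4] is consistent. Earlier results with a fixed prior include Watanabe's theorem on WBIC [6] and the local version of Elliott et al. [2, Proposition E.4].

The proof in [1] resolves all the losses together and takes limits of dilated measures in the space of tempered distributions. It identifies these limits using the continuation of a multivariate zeta function and a homogeneity theorem from companion manuscripts. We use none of this. In our resolution charts the auxiliary losses are not monomialized, and only form an amplitude with Lipschitz constant $A_t^{o(1)}$. Setting every coordinate below $A_t^{-\varepsilon}$ to zero in this amplitude costs a negligible error, and leaves a mixture of pure monomial integrals.

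That step, Proposition 3.4, is our contribution. It adapts Watanabe's treatment of a fixed amplitude [6, Section 5], in which a fixed set of coordinates is set to zero. The plan of reducing to population integrals and the Hölder estimate in Lemma 2.1 are from [1]. The power series bound in Lemma 2.2, and Lemmas 3.2 and 3.3, are standard in substance [5, Chapters 2, 4 and 5]. We prove all of them below.

## 2 Reduction to population integrals

Assume the hypotheses of Theorem 1.1 from now on, and put

$$Q_t=\sum_jB_{j,t}K_j,\qquad b_t=\min_jB_{j,t},\qquad\sigma_t^2=\sum_jn_{j,t}\beta_{j,t}^2.$$

By (3), $b_t/\log A_t\to\infty$, $\sigma_t\to0$ and $\beta_{j,t}\to0$. For $h\in\mathcal H$ and measurable $D\subseteq W$, define

$$\mathcal Z_{D,t}(h)=\int_Dh(A_tK_1)e^{-Q_t}\,\mathrm d\mu,\qquad\widehat{\mathcal Z}_{D,t}(h)=\int_Dh(Y_{1,t})e^{-\widehat Q_t}\,\mathrm d\mu.$$

We omit $D$ when $D=W$. On $W$, for large $t$,

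$$|h(A_tK_1)|e^{-Q_t}\le C_he^{-(1-\eta)b_t\sum_jK_j},\qquad\sum_jK_j\ge S.\tag{4}$$

### 2.1 Control at infinity

**Lemma 2.1.** *For large $t$ we have $\mathbb E\widehat{\mathcal Z}_t(|h|)<\infty$, and*

$$\mathbb E\widehat{\mathcal Z}_{W\setminus V,t}(|h|)+\mathcal Z_{W\setminus V,t}(|h|)=O(e^{-(1-\eta)ab_t}).$$

*Proof.* Take $t$ so large that $0<2\ell\beta_{j,t}\le u_j$ for all $j$. Let $c_1=1\pm\eta$, and $c_j=1$ for $j\ge2$. Hölder's inequality, independence within each stream, and (1) on the coordinate axes give

$$\mathbb Ee^{-\sum_jc_jY_{j,t}}\le\prod_j\big(\mathbb E_\nu e^{-\ell c_j\beta_{j,t}f_j}\big)^{n_{j,t}/\ell}\le e^{-(1-\eta)b_tS+4C\ell\sigma_t^2}\qquad\text{on }W.$$

Since $|h(y)|\le C_h(e^{\eta y}+e^{-\eta y})$, the expectation of $|h(Y_{1,t})|e^{-\widehat Q_t}$ is at most $2C_h$ times this bound. Integrate, using $S\ge0$ on $W$ and $S>a$ off $V$. The population term is bounded by (4). □

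### 2.2 Removing the sampling noise

**Lemma 2.2.** *Fix $\eta<\eta'<1$ and put $h_*(y)=e^{\eta'y}$. Then*

$$\widehat{\mathcal Z}_{V,t}(h)-\mathcal Z_{V,t}(h)=o_{\mathbb P}(1)\,\mathcal Z_t(h_*).$$

*Proof.* On a small cube with centre $w_0\in V$ and half-width $r$, expand

$$f_j(\cdot,w)=\sum_\alpha\phi_\alpha(w-w_0)^\alpha\quad\text{in }L^2(\nu),\qquad\sum_\alpha\|\phi_\alpha\|_2\,r^{|\alpha|}<\infty.$$

The linear map $T\phi=\beta_{j,t}\sum_{i\le n_{j,t}}(\phi(X_{j,i})-\mathbb E_\nu\phi)$ from $L^2(\nu)$ to $L^2(\mathbb P)$ has norm at most $\sigma_t$. For each $w$ in the cube, almost surely,

$$|Y_{j,t}(w)-B_{j,t}K_j(w)|=|Tf_j(\cdot,w)|\le\sum_\alpha|T\phi_\alpha|\,r^{|\alpha|}.$$

The right side does not depend on $w$ and has expectation $O(\sigma_t)$. Sum over $j$ and over a finite cover of $V$. By Fubini's theorem, we obtain random variables $\epsilon_t=o_{\mathbb P}(1)$ such that, almost surely,

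$$\sum_j|Y_{j,t}-B_{j,t}K_j|\le\epsilon_t\qquad\mu\text{-almost everywhere on }V.$$

Now put

$$\omega(\epsilon)=\sup\big\{e^{-\eta'y}\,|h(y+v)e^{-v'}-h(y)|:y\ge0,\ |v|,|v'|\le\epsilon\big\}.$$

For $\epsilon\le1$ the expression in braces is $O(e^{-(\eta'-\eta)y})$. Uniform continuity on bounded intervals therefore gives $\omega(\epsilon)\to0$ as $\epsilon\to0$. Taking $y=A_tK_1$, $v=Y_{1,t}-y$ and $v'=\widehat Q_t-Q_t$ bounds the difference in the lemma by $\omega(\epsilon_t)\mathcal Z_t(h_*)$. □

## 3 Local geometry

For $k\in\mathbb N_0^d\setminus\{0\}$ and positive integers $p_1,\dots,p_d$, put

$$\mathrm dm_p=\prod_ip_ix_i^{p_i-1}\,\mathrm dx\quad\text{on }(0,1)^d,\qquad\lambda(k,p)=\min_i\frac{p_i}{k_i},$$

where $p_i/0=\infty$. Thus $m_p$ is a product probability measure. We write $|k|=\sum_ik_i$.

### 3.1 Resolution of singularities

A *unit* is a nowhere vanishing analytic function. We use Hironaka's theorem [3] in the form given in [5, Theorem 2.3].

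**Theorem 3.1** (Hironaka). *Let $F$ be a nonzero real analytic germ at $z\in\mathbb R^d$ with $F(z)=0$. There are an open neighborhood $U$ of $z$, a real analytic $d$-manifold $M$, and a proper analytic map $\pi:M\to U$ that is an isomorphism over $\{F\ne0\}$. Each point of $\pi^{-1}(z)$ is the origin of local coordinates in which $F\circ\pi$ and the Jacobian determinant of $\pi$ are monomials times units.*

**Lemma 3.2.** *There are a smooth $\chi:\Omega\to[0,1]$, equal to $1$ near $Z$, and a finite nonempty family of smooth maps $\pi_\alpha:[0,1]^d\to W$ such that*

$$(\chi\mu)|_W=\sum_\alpha(\pi_\alpha)_*(\rho_\alpha m_{p_\alpha}),\qquad K_1(\pi_\alpha(x))=c_\alpha x^{k_\alpha},\qquad\pi_\alpha(0)\in Z.\tag{5}$$

*Here $c_\alpha>0$, $k_\alpha\ne0$, and $\rho_\alpha\ge0$ is smooth on $[0,1]^d$ with $\rho_\alpha(0)>0$. Moreover, $\min_{z\in Z}\lambda_z$ exists and equals $\min_\alpha\lambda(k_\alpha,p_\alpha)>0$.*

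*Proof.* Near $z\in Z$, membership in $W$ is determined by the signs of finitely many nonzero analytic germs $G_1,\dots,G_N$. The germs of $K_1$ and $\varphi_{\rm an}$ are nonzero because $\Omega$ is connected. Apply Theorem 3.1 to $F=K_1\varphi_{\rm an}G_1\cdots G_N$.

Coordinates are prime in the ring of convergent power series. Hence, at each point of $\pi^{-1}(z)$, every factor of $F\circ\pi$ is a monomial times a unit. The monomial of $K_1\circ\pi$ is nonconstant, so we can absorb the absolute value of its unit into one of its variables. After rescaling, these forms hold near a coordinate cube $[-1,1]^d$, with $|K_1\circ\pi|=c|x^k|$. Each open orthant of the cube maps into $W$ or into its complement, since every $G_i\circ\pi$ has constant sign there.

On each such cube choose a smooth $\zeta\ge0$, compactly supported in the interior and positive at the centre. By properness, finitely many of them have a sum $\Theta$ that is positive on $\pi^{-1}(U_z)$ for some neighborhood $U_z$ of $z$. The set $Z\subseteq V$ is compact. Choose finitely many $z\in Z$ and smooth $\chi_z\ge0$, compactly supported in $U_z$, such that $\chi_z(z)>0$ and $\chi=\sum_z\chi_z$ is at most $1$ and equals $1$ near $Z$.

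Pull back each $\chi_z\mu$ by its resolution map and split it with the partition of unity $\zeta/\Theta$. The change of variables is valid because $\{F=0\}$ and its preimage in each cube are null. Keep the orthants that map into $W$, and reflect them onto $(0,1)^d$. Their closures also map into $W$, so we obtain (5). At least one orthant remains, since $W=\overline{W^\circ}$ implies $\int_W\chi\,\mathrm d\mu>0$.

Put $\lambda=\min_\alpha\lambda(k_\alpha,p_\alpha)$. On any cube $(0,r)^d$ with $r\le1$, the function $x^{-sk}$ is $m_p$-integrable exactly when $s<\lambda(k,p)$. By (5), $\int_WK_1^{-s}\chi\,\mathrm d\mu<\infty$ for $s<\lambda$, so $\lambda_z\ge\lambda$ throughout $Z$. If $\alpha$ attains the minimum, then $\rho_\alpha(0)>0$ shows that $K_1^{-s}$ is not integrable near $z=\pi_\alpha(0)$ for $s\ge\lambda$. Thus $\lambda_z=\lambda$ at this point. □

### 3.2 Monomial integrals with a varying amplitude

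Fix $k,p$ and write $m=m_p$. In this subsection $g$ denotes a continuous function on $[0,\infty)$ with $g(y)=O(e^{-cy})$ for some $c>0$, and $g_0(y)=e^{-y}$. For $J\subseteq\{1,\dots,d\}$, put

$$I_J(g;s)=\int g\Big(s\prod_{i\in J}x_i^{k_i}\Big)\,\mathrm dm,\qquad\lambda_J=\min_{i\in J}\frac{p_i}{k_i}.$$

We write $I$ for $I_J$ when $J$ is the full set. If $\lambda_J=\infty$, which includes $J=\varnothing$, then $I_J(g;s)=g(s)$.

**Lemma 3.3.** *If $\lambda_J<\infty$, there are $C_J>0$ and $q_J\in\mathbb N_0$, independent of $g$, such that as $s\to\infty$,*

$$I_J(g;s)=C_Js^{-\lambda_J}(\log s)^{q_J}\Big(\int_0^\infty g(y)y^{\lambda_J-1}\,\mathrm dy+o(1)\Big).$$

*Proof.* Under $m$, the variables $-k_i\log x_i$ with $i\in J$ and $k_i>0$ are independent and exponential, with rates $p_i/k_i$. Expand the Laplace transform of their sum in partial fractions. This shows that the density of $\xi=\prod_{i\in J}x_i^{k_i}$ on $(0,1)$ is a finite linear combination of the functions $\xi^{\kappa-1}(-\log\xi)^q$, where $\kappa$ is a rate and $q$ is less than its multiplicity. The term with $\kappa=\lambda_J$ and the largest $q$ has a positive coefficient. For each term,

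$$\int_0^1g(s\xi)\xi^{\kappa-1}(-\log\xi)^q\,\mathrm d\xi=s^{-\kappa}(\log s)^q\int_0^sg(y)y^{\kappa-1}\Big(1-\frac{\log y}{\log s}\Big)^q\mathrm dy.$$

Apply dominated convergence. □

**Proposition 3.4.** *Let $0<\lambda\le\lambda(k,p)$, and suppose $\int_0^\infty g(y)y^{\lambda-1}\,\mathrm dy=0$. Let $s_t\to\infty$, and let $\psi_t:[0,1]^d\to[0,\infty)$ be uniformly bounded, with Lipschitz constants at most $s_t^{o(1)}$. Then, for some $\delta>0$,*

$$\int g(s_tx^k)\psi_t\,\mathrm dm=o(1)\int e^{-s_tx^k}\psi_t\,\mathrm dm+O(s_t^{-\lambda-\delta}).\tag{6}$$

*Proof.* Choose $\lambda'>\lambda$ below every ratio $p_i/k_i$ that exceeds $\lambda$. If $\lambda_J=\lambda$, Lemma 3.3 gives $I_J(g;s)=o(I_J(g_0;s))$. Otherwise $\lambda_J>\lambda'$, and $I_J(g;s)=o(s^{-\lambda'})$. There is therefore a function $\tau(s)\downarrow0$ such that

$$|I_J(g;s)|\le\tau(s)I_J(g_0;s)+s^{-\lambda'}\qquad\text{for all }J\text{ and all large }s.\tag{7}$$

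Fix $\varepsilon>0$ with $(1-\varepsilon|k|)\lambda'>\lambda$. Drop the index $t$ and put $r=s^{-\varepsilon}$. Let $x^*$ be the point obtained from $x$ by replacing each coordinate $x_i\le r$ with $0$. Then

$$|\psi(x)-\psi(x^*)|\le s^{-\varepsilon+o(1)},\qquad I(|g|+g_0;s)\le s^{-\lambda+o(1)},$$

the second bound coming from Lemma 3.3. Replacing $\psi(x)$ by $\psi(x^*)$ thus changes each integral in (6) by at most $s^{-\lambda-\varepsilon+o(1)}$.

Now condition on $x^*$ under $m$. This fixes $J=\{i:x_i\le r\}$ and the coordinates outside $J$. The variables $x_i/r$, $i\in J$, are conditionally independent, with the original power densities on $(0,1)$. Consequently,

$$\mathbb E_m\big[g(sx^k)\mid x^*\big]=I_J(g;s^*),\qquad s^*=s\prod_{i=1}^d\max(x_i,r)^{k_i}\ge s^{1-\varepsilon|k|},$$

and likewise for $g_0$. Apply (7) at $s^*$, multiply by $\psi(x^*)$, and integrate:

$$\Big|\int g(sx^k)\psi(x^*)\,\mathrm dm\Big|\le\tau(s^{1-\varepsilon|k|})\int e^{-sx^k}\psi(x^*)\,\mathrm dm+O\big(s^{-(1-\varepsilon|k|)\lambda'}\big).$$

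By the choice of $\varepsilon$, this proves (6). □

## 4 Posterior limits

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, for every $h\in\mathcal H$,*

$$\mathcal Z_t(1)\ge A_t^{-\lambda_Z+o(1)},\qquad\frac{\mathcal Z_t(h)}{\mathcal Z_t(1)}\longrightarrow\int h\,\mathrm d\gamma_{\lambda_Z}.$$

*Proof.* In the charts of Lemma 3.2, put

$$\psi_{\alpha,t}=\rho_\alpha\exp\Big(-\sum_{j\ge2}B_{j,t}\,K_j\circ\pi_\alpha\Big),\qquad L_t=1+\sum_{j\ge2}B_{j,t}.$$

The functions $K_j\circ\pi_\alpha$ are smooth and nonnegative. Hence the $\psi_{\alpha,t}$ are uniformly bounded, with Lipschitz constants $O(L_t)$, and $L_t=A_t^{o(1)}$ by (3). With $g(y)=h(y)e^{-y}$, equation (5) gives

$$\int_Wh(A_tK_1)e^{-Q_t}\chi\,\mathrm d\mu=\sum_\alpha\int g(c_\alpha A_tx^{k_\alpha})\,\psi_{\alpha,t}\,\mathrm dm_{p_\alpha}.\tag{8}$$

For the lower bound, take $h=1$ and keep one chart with $\lambda(k_\alpha,p_\alpha)=\lambda_Z$. Since $\pi_\alpha(0)\in Z$, we have $\psi_{\alpha,t}(0)=\rho_\alpha(0)>0$. Thus $\psi_{\alpha,t}\ge\rho_\alpha(0)/2$ on $(0,r_t)^d$, where $r_t$ is a small constant times $L_t^{-1}$. Rescaling this cube and applying Lemma 3.3,

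$$\mathcal Z_t(1)\ge\tfrac12\rho_\alpha(0)\,r_t^{|p_\alpha|}\,I\big(g_0;c_\alpha A_tr_t^{|k_\alpha|}\big)=A_t^{-\lambda_Z+o(1)}.$$

For the limit, subtract a constant from $h$ so that $\int h\,\mathrm d\gamma_{\lambda_Z}=0$. Proposition 3.4 then applies to every term of (8) with $\lambda=\lambda_Z$. Their sum is

$$o(\mathcal Z_t(1))+O(A_t^{-\lambda_Z-\delta})\qquad\text{for some }\delta>0.$$

On $W\cap\{\chi<1\}$, the function $\sum_jK_j$ is bounded below by some $a'>0$. This holds on $V$ by compactness, because $\chi=1$ near $Z$, and off $V$ because $\sum_jK_j\ge S>a$. By (4), the part of $\mathcal Z_t(h)$ weighted by $1-\chi$ is $O(e^{-(1-\eta)a'b_t})$. The lower bound and $b_t/\log A_t\to\infty$ now give $\mathcal Z_t(h)=o(\mathcal Z_t(1))$. □

*Proof of Theorem 1.1.* Lemma 3.2 shows that $\lambda_Z$ is attained and positive. For large $t$, Lemma 2.1 gives $0<\widehat{\mathcal Z}_t(1)<\infty$ and $\widehat{\mathcal Z}_t(|h|)<\infty$ almost surely. This proves existence of the posterior and integrability.

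By Lemmas 2.1 and 2.2 and Markov's inequality,

$$\widehat{\mathcal Z}_t(h)=\mathcal Z_t(h)+o_{\mathbb P}(1)\,\mathcal Z_t(h_*)+O_{\mathbb P}(e^{-(1-\eta)ab_t}).$$

Since $h_*\in\mathcal H$ and $b_t/\log A_t\to\infty$, Theorem 4.1 shows that both error terms are $o_{\mathbb P}(\mathcal Z_t(1))$. Therefore

$$\frac{\widehat{\mathcal Z}_t(h)}{\mathcal Z_t(1)}\xrightarrow{\ \mathbb P\ }\int h\,\mathrm d\gamma_{\lambda_Z}.$$

Dividing by the same limit for $h=1$ gives the assertion about $\langle h(Y_{1,t})\rangle_t=\widehat{\mathcal Z}_t(h)/\widehat{\mathcal Z}_t(1)$. The final assertion is the case $h(y)=y$, since $\gamma_{\lambda_Z}$ has mean $\lambda_Z$. □
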